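# Mean–Variance Portfolio Selection with Bankruptcy Prohibition in Incomplete, Constrained Markets with Continuous Prices

Claude

*Autonomous unpublished manuscript*

The mean–variance problem with nonnegative wealth is treated for continuous semimartingale prices. The filtration is arbitrary, the interest rate is random and need not be hedgeable, and the dollar amounts held in the stocks are confined to a random closed convex set containing zero. It is assumed that the bank account and one deflator are square integrable at maturity, and that the constraint set has a closed image under the volatility. For every target in the interior of the feasible range, the optimal terminal wealth is shown to be a European put on a fictitious asset. This asset comes from a signed local martingale that solves a concave dual problem, so no finitely additive multiplier is needed. When the constraint is linear or absent, the Lagrange multipliers are unique and the frontier is continuously differentiable at interior targets; a ban on short sales can destroy both properties. The put representation can fail if prices jump, and "local martingale" cannot be replaced by "martingale." In fact, a market with bounded coefficients is constructed in which an efficient wealth process never reaches zero, and yet prohibiting bankruptcy strictly increases the minimum variance.

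**KEY WORDS:** Mean–variance portfolio selection, bankruptcy prohibition, incomplete market, convex constraint, Lagrange multiplier, strict local martingale

## 1 INTRODUCTION

In the model of Markowitz (1952), an investor fixes the expected value of terminal wealth and makes its variance as small as possible. The efficient strategies of the continuous-time version, as solved by Zhou and Li (2000), may drive wealth below zero. Korn and Trautmann (1995) excluded this in the Black–Scholes market. Bielecki, Jin, Pliska, and Zhou (2005), hereafter BJPZ, did so in a complete Brownian market with bounded random coefficients. Their main theorem states that, for targets in the interior of the feasible range, the optimal terminal wealth is $(\lambda-\mu\rho(T))^+$. Here $\rho$ is the deflator and the Lagrange multipliers $\lambda,\mu$ are unique. An efficient investor therefore buys a put.

The proof in BJPZ relies on every square-integrable claim being attainable, and several authors have since relaxed this. Xia (2005) considered incomplete markets with continuous prices and a riskless numéraire, and reduced the efficient portfolios to utility maximization with nonnegative marginal utility. Jin (2004) and Jin and Zhou (2007) studied incomplete Itô markets with constraints through static dual problems, with explicit solutions for deterministic coefficients. Li and Xu (2016) recovered the put formula under cone constraints, again for deterministic coefficients. For random coefficients together with convex portfolio constraints and a wealth floor, the strongest results we know are those of Heunis (2015) and Zhu and Heunis (2017). They obtain Kuhn–Tucker relations in Itô markets under a Slater condition, with a multiplier that lies in the dual of an $L^\infty$-type space and may have a singular, finitely additive part.

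Two difficulties stand between these results and a general put theorem. If interest rate risk cannot be hedged, no riskless payoff is available, optimal wealth may overshoot the bliss point, and marginal utility changes sign. Duality for increasing utilities then does not apply. Moreover, the cone of nonnegative payoffs has empty interior in $L^2$, so the constraint need not have a square-integrable multiplier. We shall see that even an integrable one may fail to exist.

This paper shows that both difficulties are resolved by pricing with *signed local martingales*. We allow any continuous semimartingale market, a random interest rate, and random convex constraints on dollar amounts, subject to the integrability and closedness assumptions (A1) and (A2) of Section 2.

Section 3 proves the key dual attainment theorem and uses it to find the range of feasible targets. Section 4 contains the main result, the put representation for every interior target. In the market of BJPZ it reduces to their formula. In Section 5 we prove that the Lagrange multipliers at interior targets remain unique when the constraint is linear or absent. Section 6 identifies the efficient frontier and settles a conjecture of BJPZ about proportional strategies. Section 7 shows that the local martingale can be strict even with bounded coefficients, zero interest, and no portfolio constraint.

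Several ingredients come from earlier work. Admissibility is defined in the manner of Černý and Kallsen (2007). Without a wealth constraint, closedness and duality under convex constraints are due to Labbé and Heunis (2007) and Czichowsky and Schweizer (2012); Proposition 2.1(1) and Lemma 3.1 are versions of their results. The passage to a limiting supermartingale follows Föllmer and Kramkov (1997) and Kramkov and Schachermayer (1999); see Mnif and Pham (2001) for increasing utilities under constraints. For increasing utilities and continuous prices, Larsen and Žitković (2007) showed that the dual optimizer is a local martingale; see also Gu, Lin, and Yang (2016). The last step of Theorem 3.1 is an additive, signed counterpart of the Larsen–Žitković multiplicative decomposition. Finally, dual optimizers that are not martingales were found for Inada utilities by Kramkov and Schachermayer (1999) and Kramkov and Weston (2016). The latter also show that this cannot happen with a bounded market price of risk if relative risk aversion is bounded away from zero and infinity. Section 7 shows that the mean–variance problem behaves differently.

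## 2 PROBLEM FORMULATION

Fix a horizon $T$ and a filtered probability space $(\Omega,\mathcal F,P,\{\mathcal F_t\})$ satisfying the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. Semimartingales are càdlàg.

**Notation.** A prime denotes transposition of vectors and matrices, $E_t=E(\,\cdot\,|\mathcal F_t)$, $L^2=L^2(\Omega,\mathcal F,P)$, and $L^2_+$ is its nonnegative cone. We write $Y_-$ for the left limit of $Y$ and $Y^c$ for its continuous martingale part.

The bank account $S_0$ is a strictly positive, continuous, adapted process of finite variation with $S_0(0)=1$. The cumulative excess returns of the $m$ stocks, $dR_i=dS_i/S_i-dS_0/S_0$, form a continuous semimartingale $R$. Our first assumption is the following.

**(A1)** $S_0(T)\in L^2$, and $R$ is a local martingale under some $Q\sim P$ with $\rho:=S_0(T)^{-1}dQ/dP\in L^2$.

By Girsanov's theorem and the Kunita–Watanabe decomposition (see Schweizer (1995)), we can write

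$$dR=\Sigma\vartheta\,dG+dM,\qquad d\langle M\rangle=\Sigma\,dG,\qquad \int_0^T\vartheta'\Sigma\vartheta\,dG<\infty\quad\text{a.s.}\tag{2.1}$$

Here $M$ is a continuous local martingale, $G$ is continuous, adapted and increasing, and $\Sigma,\vartheta$ are predictable. In an Itô market $G(t)=t$, $dM=\sigma\,dW$, and $\Sigma=\sigma\sigma'$. "A.e." refers to $dG\times dP$.

The constraint is a predictable set-valued process $K$ in $\mathbb R^m$.

**(A2)** Each $K(t,\omega)$ is closed and convex and contains $0$, and $\Sigma^{1/2}K(t,\omega)$ is closed.

The last condition is automatic if $\Sigma$ is invertible, or if $K$ is polyhedral or compact. Assumptions (A1) and (A2) are in force throughout.

A *portfolio* is a predictable process $\pi$ with $\pi\in K$ and $\int_0^T\pi'\Sigma\pi\,dG<\infty$ a.s. Its components are the dollar amounts in the stocks. Given initial wealth $x_0>0$, the wealth $x$ and the discounted wealth $X$ satisfy

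$$X:=x/S_0=x_0+\int_0^\cdot h'\,dR,\qquad h:=\pi/S_0.\tag{2.2}$$

Portfolios with the same wealth process are identified.

DEFINITION 2.1. A portfolio is *tame* if $X$ is bounded. It is *admissible* if there are tame portfolios with $x_k(T)\to x(T)$ in $L^2$ and $X_k\to X$ uniformly in probability. It is *solvent* if it is admissible and $x(t)\ge0$ for all $t$, a.s.

REMARK 2.1. In an Itô market with bounded coefficients and $\sigma\sigma'\ge\delta I$, (A1) holds, and admissibility is equivalent to $E\int_0^T|\pi|^2dt<\infty$, the condition used in BJPZ. One implication follows by stopping. The other follows from the standard linear BSDE estimate $E\int_0^T|\pi_k-\pi_l|^2dt\le C\,E|x_k(T)-x_l(T)|^2$. $\square$

Let $\mathcal C$ be the set of terminal wealths of admissible portfolios, and let $\mathcal C_+=\mathcal C\cap L^2_+$.

PROPOSITION 2.1. *(1) The set $\mathcal C$ is the $L^2$-closure of the tame terminal wealths, and hence is closed and convex. Every admissible portfolio satisfies*

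$$X(t)=E_Q\big(x(T)/S_0(T)\,\big|\,\mathcal F_t\big).\tag{2.3}$$

*(2) An admissible portfolio with $x(T)\ge0$ is solvent, and its wealth stays at zero after reaching zero. Its tame approximations can be chosen solvent.*

*Proof.* (1) Let tame terminal wealths $x_k(T)$ converge to $\chi$ in $L^2$. The $X_k$ are $Q$-martingales, and $E_Q|X_k(T)-\chi/S_0(T)|=E[\rho|x_k(T)-\chi|]\to0$. By Doob's inequality, $X_k$ converges uniformly in probability to $X(t):=E_Q(\chi/S_0(T)|\mathcal F_t)$. Since these martingales are continuous,

$$\langle X_k-X_l\rangle(T)=\int_0^T|\Sigma^{1/2}(h_k-h_l)|^2dG\to0\quad\text{in probability}.$$

Along a subsequence, $\Sigma^{1/2}h_k$ therefore converges a.e., and a.s. in $L^2(dG)$. The limit lies in the closed set $S_0^{-1}\Sigma^{1/2}K$. By measurable selection (Rockafellar and Wets (1998), Chapter 14), it equals $\Sigma^{1/2}h$ for a portfolio $S_0h$. Then $X=x_0+\int h'dR$, so $\chi\in\mathcal C$ and (2.3) holds.

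(2) By (2.3), $X$ is a nonnegative $Q$-martingale, which proves the first two claims. Stop $X_k$ at its first zero $\tau_k$, with $\tau_k=\infty$ if there is none. On $\{x(T)>0\}$ we have $\min_tX(t)>0$, so $P(x(T)>0,\ \tau_k\le T)\to0$. Hence

$$|x_k(T)\mathbf 1_{\tau_k=\infty}-x(T)|\le|x_k(T)-x(T)|+x(T)\mathbf 1_{\tau_k\le T}\to0\quad\text{in }L^2.$$

Uniform convergence in probability follows as in (1). $\square$

DEFINITION 2.2. The *variance minimizing problem* with target $z$ is

$$\text{minimize }\operatorname{Var}\chi\quad\text{subject to }\chi\in\mathcal C_+,\ E\chi=z.\tag{2.4}$$

Its value is denoted by $J(z)$. A solvent portfolio whose terminal wealth solves (2.4) is *variance minimizing*.

We next introduce the processes that replace the deflator. For a semimartingale $Y$, the Kunita–Watanabe decomposition gives a predictable $\beta^Y$ with $d[Y,M]=\Sigma\beta^YdG$ and $(\beta^Y)'\Sigma\beta^YdG\le d\langle Y^c\rangle$. Put

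$$\Lambda^Y:=\Sigma(Y_-\vartheta+\beta^Y),\qquad D^Y(t):=\int_0^tS_0^{-1}\sup_{p\in K}p'\Lambda^Y\,dG\in[0,\infty].$$

The vector $\Lambda^Y$ is linear in $Y$. For $X$ as in (2.2), with any initial value,

$$d(YX)=X\,dY+Y_-h'\,dM+h'\Lambda^Y dG.\tag{2.5}$$

Thus $\Lambda^Y$ is the rate at which $Y$ misprices the stocks, and $D^Y$ is the most that a constrained investor can gain from this. The positive continuous local martingale $\hat Z:=\mathcal E(-\int\vartheta'dM)$ has $\Lambda^{\hat Z}=0$.

By measurable selection, there is a predictable maximizer $h_j^Y$ of $h'\Lambda^Y$ over $\{h:|h|\le j,\ S_0h\in K\}$. Since $0\in K$,

$$(h_j^Y)'\Lambda^Y\ge0,\qquad \int_0^T(h_j^Y)'\Lambda^YdG\uparrow D^Y(T)\quad\text{as }j\to\infty.\tag{2.6}$$

DEFINITION 2.3. A *kernel* is a process $Z$ that is both a local martingale and a supermartingale, and for which $ED^Z(T)<\infty$ and $\zeta:=Z(T)/S_0(T)$ satisfies $\zeta^-\in L^2$. Its *cost* is

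$$c(Z):=x_0Z(0)+ED^Z(T).$$

A kernel may take both signs. The letter $\zeta$ always refers in this way to the kernel under discussion.

REMARK 2.2. If $K$ is a cone, the condition on $D^Z$ says that $\Lambda^Z$ lies a.e. in the polar cone, and then $D^Z=0$. In the market of BJPZ it says that $\Lambda^Z=0$. By martingale representation, the kernels there are exactly the processes $\mu\hat Z$, $\mu\in\mathbb R$, with $\zeta=\mu\rho$ and $c(Z)=\mu x_0$. $\square$

Let $\mathcal X$ be the class of bounded nonnegative processes $X(0)+\int h'dR$, where $S_0h$ is a portfolio and $X(0)$ is any nonnegative number.

PROPOSITION 2.2. *Let $Z$ be a kernel. Then $ZX-D^Z$ is a supermartingale whenever $X\in\mathcal X$ or $X$ is the discounted wealth of a solvent portfolio $\pi$. In the latter case*

$$E[\zeta x(T)]\le c(Z).\tag{2.7}$$

*If equality holds, then $ZX-D^Z$ is a martingale and $\pi'\Lambda^Z=\max_{p\in K}p'\Lambda^Z$ a.e.*

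*Proof.* By (2.5), $\Gamma:=ZX-D^Z$ is a local martingale minus the continuous increasing process $D^Z-\int h'\Lambda^ZdG$. By Fatou's lemma, $\Gamma$ is a supermartingale as soon as it is bounded below by a martingale. For $X\in\mathcal X$ this is the case, because $Z(t)\ge-E_t[Z(T)^-]$. For such $X$ it follows that

$$\Gamma(t)\ge E_t\Gamma(T)\ge-E_t\big[\zeta^-S_0(T)X(T)+D^Z(T)\big].$$

Since $\zeta^-\in L^2$, the inequality between the outer terms passes to the limit along the approximations of Proposition 2.1(2). So $\Gamma$ is a supermartingale for every solvent portfolio, and (2.7) follows. Under equality $\Gamma$ is a martingale, and the increasing process vanishes. $\square$

## 3 FEASIBILITY

The feasible targets form an interval $I:=\{E\chi:\chi\in\mathcal C_+\}\subset(0,\infty)$, which contains $x_0ES_0(T)$. Denote its endpoints by $\underline z\le\bar z\le\infty$.

PROPOSITION 3.1. *For each $z\in I$, problem (2.4) has exactly one solution, and there is exactly one variance minimizing portfolio. The function $J$ is strictly convex on $I$.*

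*Proof.* The solution is the element of least norm in a nonempty closed convex subset of $L^2$. It determines the wealth process by (2.3). If $\chi_1,\chi_2$ solve (2.4) for different targets, then $\chi_1-\chi_2$ is not constant, since its mean is nonzero while $E[\rho(\chi_1-\chi_2)]=0$. The variance is therefore strictly convex along the segment joining them. $\square$

Finding the endpoints of $I$ amounts to maximizing a linear functional over $\mathcal C_+$. We first do this over $\mathcal C$. For $\xi\in L^2$, write $s(\xi):=\sup_{\chi\in\mathcal C}E[\xi\chi]$.

LEMMA 3.1. *Let $\xi\in L^2$ and $Y(t):=E_t[\xi S_0(T)]$. Then $s(\xi)=x_0Y(0)+ED^Y(T)$. In particular, if $s(\xi)<\infty$, then $Y$ is a kernel with cost $s(\xi)$.*

*Proof.* It suffices to take the supremum over tame portfolios. For these, $YX$ is of class (D), and $YX-\int h'\Lambda^YdG$ is a local martingale. Along a localizing sequence $\tau_l$,

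$$E[\xi x(T)]=x_0Y(0)+\lim_lE\int_0^{\tau_l}h'\Lambda^YdG\le x_0Y(0)+ED^Y(T).$$

For the reverse inequality, use $h_j^Y$ until $|X|$ first reaches a level $i>x_0$, and $0$ afterwards. By (2.6), monotone convergence applies as $l$, $i$, and $j$ tend to infinity in turn. $\square$

The next theorem is the core of the paper. It places no sign condition on $\xi$, and it asserts attainment.

THEOREM 3.1. *Let $\xi\in L^2$, and suppose that $w:=\sup_{\chi\in\mathcal C_+}E[\xi\chi]$ is finite. Then there is a kernel $Z$ with $\zeta\ge\xi$ and $c(Z)=w$.*

*Proof.* *Step 1: approximate multipliers.* Define $\phi(\gamma):=\inf_{\eta\in L^2_+}s(\gamma+\eta)$ for $\gamma\in L^2$. This function is convex, $\phi(0)\le0$, and $\phi(\gamma)\ge x_0E[\gamma S_0(T)]$. Its conjugate is

$$\phi^*(\chi)=\sup_{\gamma\in L^2}\{E[\gamma\chi]-s(\gamma)\}+\sup_{\eta\in L^2_+}E[-\eta\chi].$$

Since $\mathcal C$ is closed and convex, $\phi^*$ is $0$ on $\mathcal C_+$ and $+\infty$ elsewhere. So $\phi^{**}(\xi)=w$. By the Fenchel–Moreau theorem, $\phi^{**}$ is the lower semicontinuous hull of $\phi$. Hence there are $\xi_k\to\xi$ in $L^2$ and $\eta_k\in L^2_+$ such that $s(\xi_k+\eta_k)$ is finite and tends to $w$.

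Let $Y_k=U_k+V_k$ be the kernels provided by Lemma 3.1, where

$$U_k(t):=E_t[\xi_kS_0(T)],\qquad V_k(t):=E_t[\eta_kS_0(T)]\ge0.$$

Put $F_k(t):=E_t[D^{Y_k}(T)]-D^{Y_k}(t)\ge0$. Then $U_k(t)\to U(t):=E_t[\xi S_0(T)]$ in $L^1$, and

$$x_0U_k(0)+x_0V_k(0)+F_k(0)\to w.\tag{3.1}$$

Because $x_0>0$, the numbers $V_k(0)$ and $F_k(0)$ are bounded. By construction and Proposition 2.2, the processes

$$V_k,\qquad F_k,\qquad (U_k+V_k)X+F_k\quad(X\in\mathcal X)\tag{3.2}$$

are supermartingales.

*Step 2: passage to the limit.* An $L^1$-bounded sequence of nonnegative random variables has forward convex combinations that converge a.s. to an integrable limit (Delbaen and Schachermayer (1994), Lemma A1.1). Fix a countable dense set $\mathbb T\subset[0,T]$ containing $0$ and $T$. By a diagonal argument, common forward convex combinations of the triples $(U_k,V_k,F_k)$ converge a.s., at each time in $\mathbb T$, to a triple $(U,\tilde V,\tilde F)$. Properties (3.1) and (3.2) are preserved by convex combinations.

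The terms $U_kX$ converge in $L^1$, and all other terms in (3.2) are nonnegative. By the conditional Fatou lemma, $\tilde V$, $\tilde F$, and $(U+\tilde V)X+\tilde F$ are supermartingales on $\mathbb T$.

Let $V$ and $F$ be the right limits of $\tilde V$ and $\tilde F$ along $\mathbb T$, with the values at $T$ unchanged, and put $Y:=U+V$. By the regularization theorem for supermartingales, $V\ge0$, $F\ge0$, and $YX+F$ for $X\in\mathcal X$ are càdlàg supermartingales. Also $V(0)\le\tilde V(0)$ and $F(0)\le\tilde F(0)$. Therefore

$$Y\ge U,\qquad x_0Y(0)+F(0)\le w.\tag{3.3}$$

*Step 3: the mispricing of the limit.* Let $A$ and $C$ be the predictable increasing processes, null at zero, for which $Y+A$ and $F+C$ are local martingales. Since $F\ge0$, we have $EC(T)\le F(0)$. By (2.5) and the supermartingale property of $YX+F$,

$$h'\Lambda^YdG\le dC+X\,dA\qquad\text{for every }X\in\mathcal X.\tag{3.4}$$

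We remove the last term by trading with very little wealth. Fix $j$ and $\varepsilon>0$, and put $h=h_j^Y$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|\int_{\tau_i}^th'dR|=\varepsilon$, or $T$ if there is no such time. Because $R$ is continuous, $\tau_i=T$ for all large $i$, a.s., and

$$\varepsilon+\int_0^\cdot\mathbf 1_{(\tau_i,\tau_{i+1}]}h'\,dR$$

belongs to $\mathcal X$ and is at most $2\varepsilon$. So (3.4) gives $h'\Lambda^YdG\le dC+2\varepsilon\,dA$ on each $(\tau_i,\tau_{i+1}]$, and hence on $(0,T]$. Integrate, let $\varepsilon\to0$, and then let $j\to\infty$. By (2.6), $D^Y(T)\le C(T)$. Thus

$$ED^Y(T)\le F(0).\tag{3.5}$$

*Step 4: removal of the drift.* Put $B:=\int_0^\cdot\hat Z^{-1}dA$ and $Z:=Y+\hat ZB$. Since $d(\hat ZB)=B_-d\hat Z+dA$, the process $Z$ is a local martingale, and $\Lambda^Z=\Lambda^Y+B_-\Lambda^{\hat Z}=\Lambda^Y$. As $Z\ge Y\ge U$, it is also a supermartingale, and $\zeta\ge\xi$. By (3.3) and (3.5), $Z$ is a kernel with $c(Z)\le w$. The opposite inequality follows from (2.7) and $\zeta\ge\xi$. $\square$

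Taking $\xi=1$ and $\xi=-1$, and using (2.7), we obtain the feasible range.

THEOREM 3.2. *With the minima taken over kernels, and with $\min\emptyset=\infty$,*

$$\bar z=\min\{c(Z):\zeta\ge1\},\qquad \underline z=-\min\{c(Z):\zeta\ge-1\}.$$

*Problem (2.4) has a unique solution if $\underline z<z<\bar z$, and is infeasible if $z\notin[\underline z,\bar z]$.*

In the market of BJPZ, Remark 2.2 turns these formulas into their bounds $\bar z=x_0/\operatorname{ess\,inf}\rho$ and $\underline z=x_0/\operatorname{ess\,sup}\rho$.

## 4 THE OPTIMAL ATTAINABLE WEALTH

For $\lambda\in\mathbb R$ and a kernel $Z$, define the concave functional

$$H_z(\lambda,Z):=2\lambda z-2c(Z)-E\big[((\lambda-\zeta)^+)^2\big]-z^2.$$

We call a maximizer of $H_z$ a *multiplier pair* for $z$. The numbers $\lambda$ and $\mu:=Z(0)$ are its *Lagrange multipliers*. This dual problem contains no attainability requirement. Our main theorem says that the put it selects is nevertheless attainable, and optimal.

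THEOREM 4.1. *Assume (A1) and (A2). Let $\underline z<z<\bar z$, and let $\chi^*$ be the solution of (2.4).*

*(1) A multiplier pair exists, and $\max H_z=J(z)$.*

*(2) Every multiplier pair satisfies*

$$\chi^*=(\lambda-\zeta)^+\tag{4.1}$$

*and solves the system*

$$E[(\lambda-\zeta)^+]=z,\qquad E[\zeta(\lambda-\zeta)^+]=c(Z).\tag{4.2}$$

*(3) Conversely, if a number $\lambda$ and a kernel $Z$ solve (4.2) and $(\lambda-\zeta)^+\in\mathcal C$, then $(\lambda,Z)$ is a multiplier pair.*

*(4) For every $\lambda$ and every kernel $Z$,*

$$E|\chi^*-(\lambda-\zeta)^+|^2\le J(z)-H_z(\lambda,Z).$$

*Proof.* Let $\chi\in\mathcal C_+$ have mean $z$, and let $(\lambda,Z)$ be any pair. Then $(\lambda-\zeta)^+\in L^2$, and $\zeta\chi$ is integrable by Proposition 2.2. Expanding the square gives

$$\operatorname{Var}\chi-H_z(\lambda,Z)=E|\chi-(\lambda-\zeta)^+|^2+2E[\chi(\lambda-\zeta)^-]+2\big(c(Z)-E[\zeta\chi]\big).\tag{4.3}$$

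All three terms on the right are nonnegative. This proves (4), and shows that $H_z\le J(z)$ for every $z\in I$.

Since $z$ is interior, we may choose $\lambda$ with $2(\lambda-z)\in\partial J(z)$. Then $z$ minimizes the convex function $y\mapsto J(y)+(y-\lambda)^2$ on $I$. Hence $\chi^*$ minimizes $E(\chi-\lambda)^2$ over all of $\mathcal C_+$. By the projection theorem, with $\xi:=\lambda-\chi^*$,

$$\sup_{\chi\in\mathcal C_+}E[\xi\chi]=E[\xi\chi^*].$$

Theorem 3.1 gives a kernel with $\zeta\ge\xi$ and $c(Z)=E[\xi\chi^*]$. By (2.7),

$$E[\xi\chi^*]\le E[\zeta\chi^*]\le c(Z)=E[\xi\chi^*].$$

Therefore $\zeta=\lambda-\chi^*$ on $\{\chi^*>0\}$, while $\zeta\ge\lambda$ on $\{\chi^*=0\}$. So (4.1) holds for this pair, and the right side of (4.3) vanishes at $\chi^*$. This proves (1).

For any multiplier pair, all three terms in (4.3) must now vanish at $\chi^*$, which gives (2). Under the hypotheses of (3), they vanish at $\chi=(\lambda-\zeta)^+$. Then $H_z(\lambda,Z)=\operatorname{Var}\chi\ge J(z)$, so the pair is a maximizer. $\square$

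REMARK 4.1. With $\lambda$ and $\xi$ as in this proof, consider the martingale kernels $Y_k$ of Step 1 of Theorem 3.1. They satisfy $\zeta_k\in L^2$ and $(\lambda-\zeta_k)^+\le|\lambda-\xi_k|$, whence $H_z(\lambda,Y_k)\to J(z)$. By (4), $\chi^*$ is the $L^2$-limit of the puts $(\lambda-\zeta_k)^+$. Restricting the dual problem to such kernels thus preserves its value. Section 7 shows that it can destroy attainment. $\square$

The continuity of prices cannot be dropped.

EXAMPLE 4.1. Take one trading period, $S_0\equiv1$, $x_0=1$, and $K=\mathbb R^2$. Let the excess return $R_1$ equal $1$ or $-1$ with probabilities $3/4$ and $1/4$. Let $R_2$ be independent of $R_1$ and normal with mean $1$ and variance $1$. Then (A1) holds, and the analogue of a kernel is an integrable $\zeta$ with $E[\zeta R_1]=E[\zeta R_2]=0$.

Solvency forces $\pi_2=0$ and $|\pi_1|\le1$, so $I=[1/2,3/2]$. For $z=5/4$ the optimum is $\chi^*=1+R_1/2>0$, and (4.1) would give $\zeta=\lambda-\chi^*$. The equation $E[\zeta R_2]=0$ yields $\lambda=z$. But then $E[\zeta R_1]=-\frac12\operatorname{Var}R_1\ne0$. $\square$

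## 5 UNIQUENESS OF LAGRANGE MULTIPLIERS

In BJPZ, uniqueness follows from a monotonicity argument for two scalar equations in a fixed deflator. Here the kernel is itself an unknown, and a different argument is required. We write $x^*$ and $X^*$ for the optimal wealth and discounted wealth.

LEMMA 5.1. *Let $\underline z<z<\bar z$. A number $\lambda$ belongs to some multiplier pair if and only if $2(\lambda-z)\in\partial J(z)$. In particular, $\lambda$ is unique for all but countably many $z$. If $K$ is a cone, every multiplier pair satisfies*

$$Z(t)X^*(t)=E_t[(\lambda-\chi^*)\chi^*].\tag{5.1}$$

*Proof.* Sufficiency was shown in the proof of Theorem 4.1. Conversely, for a multiplier pair and any $y\in I$,

$$J(y)+y^2\ge H_y(\lambda,Z)+y^2=J(z)+z^2+2\lambda(y-z),$$

so $2\lambda\in\partial J(z)+2z$. A convex function has at most countably many kinks. For a cone, $D^Z=0$, so $ZX^*$ is a martingale by (4.2) and Proposition 2.2. Its terminal value is $\zeta\chi^*=(\lambda-\chi^*)\chi^*$. $\square$

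THEOREM 5.1. *Suppose that each $K(t,\omega)$ is a linear subspace, for instance $\mathbb R^m$. For every $z\in(\underline z,\bar z)$, the Lagrange multipliers $\lambda(z)$ and $\mu(z)$ are unique, and the kernel is unique on the set $\{(t,\omega):x^*(t)>0\}$. The function $J$ is continuously differentiable on $(\underline z,\bar z)$, and*

$$\lambda(z)=z+\frac12\frac{dJ}{dz}(z),\qquad \mu(z)x_0=(\lambda(z)-z)z-J(z).$$

*Proof.* By Lemma 5.1 and the convexity of $J$, it suffices to show that $\lambda$ is unique. Suppose that $(\lambda_1,Z_1)$ and $(\lambda_2,Z_2)$ are multiplier pairs with $\lambda_1\ne\lambda_2$. Let $(\lambda,Z)$ be one of them with $\lambda\ne0$. We shall construct a kernel which shows that $z$ is an endpoint of $I$.

Define the local martingales

$$\Phi:=\frac{Z_2-Z_1}{\lambda_2-\lambda_1},\qquad \Pi:=\lambda\Phi-Z.$$

Both $\Lambda^{Z_1}$ and $\Lambda^{Z_2}$ lie in $K^\perp$ a.e., so $\Lambda^\Pi$ does too. By (5.1),

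$$\Phi(t)X^*(t)=E_t\chi^*,\qquad \Pi(t)X^*(t)=E_t[(\chi^*)^2].\tag{5.2}$$

Let $\tau$ be the first zero of $X^*$, with $\tau=\infty$ if there is none. This time is positive and predictable, and $\{\tau=\infty\}=\{\chi^*>0\}$. By (5.2), $\Pi\ge0$ before $\tau$. Set

$$\Xi(t):=\begin{cases}\Pi(t),&t<\tau,\\ \Pi(\tau-)\hat Z(t)/\hat Z(\tau),&t\ge\tau.\end{cases}$$

Then $\Xi\ge0$, and

$$d\Xi=\mathbf 1_{t<\tau}\,d\Pi+\mathbf 1_{t>\tau}\,\Pi(\tau-)\hat Z(\tau)^{-1}d\hat Z.$$

Both integrands are predictable, so $\Xi$ is a local martingale. Moreover, $\Lambda^\Xi=\mathbf 1_{t<\tau}\Lambda^\Pi\in K^\perp$ a.e.

Consequently $\Psi:=Z+\Xi$ is a local martingale with $\Psi\ge Z$ and $D^\Psi=0$, and so it is a kernel. By (5.2), its cost is $x_0\lambda\Phi(0)=\lambda z$.

On $\{\chi^*>0\}$, formula (4.1) for the two pairs gives $\Phi(T)=S_0(T)$, so $\Psi(T)=\lambda S_0(T)$. On $\{\chi^*=0\}$, it gives $\Psi(T)\ge Z(T)\ge\lambda S_0(T)$. By (2.7),

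$$\lambda E\chi\le\lambda z\qquad\text{for all }\chi\in\mathcal C_+.$$

As $\lambda\ne0$, the target $z$ is an endpoint of $I$, a contradiction. $\square$

The theorem does not extend to cones. The next example is a dynamic counterpart of the single-period kinks found by Dybvig (1984).

EXAMPLE 5.1. Let $W^1,W^2$ be independent Brownian motions generating the filtration. Take $T=2$, $x_0=1$, $K=\mathbb R^2_+$, $dR_1=dW^1$, and $dR_2=-dt+dW^2$. Let the interest rate be $\ln2$ when $t>1$ and $W^1(1)>0$, and zero otherwise. Put $q(t):=P(W^1(1)>0|\mathcal F_t)$. Then $S_0(T)=1+q(T)$ and $dq=\varphi\,dW^1$, where $\varphi>0$ before time $1$ and $\varphi=0$ afterwards.

By (2.5), a bounded tame portfolio has

$$Ex(T)=\tfrac32+E\int_0^T[\varphi h_1-(1+q)h_2]\,dt.$$

Holding either stock until $X$ leaves $(1/2,3/2)$ shows that $z=3/2$ is interior to $I$.

For $\lambda\in[2,3]$, define

$$Z(t):=E_t[(\lambda-S_0(T))S_0(T)]=\lambda-1+(\lambda-3)q(t)\ge0.$$

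Both components of $\Lambda^Z=((\lambda-3)\varphi,\,-Z)'$ are nonpositive, so $Z$ is a kernel with $D^Z=0$. Moreover $(\lambda-\zeta)^+=S_0(T)\in\mathcal C$, and (4.2) holds. By Theorem 4.1(3), every $\lambda\in[2,3]$ is a Lagrange multiplier for $z=3/2$. So $J$ has a kink there. $\square$

## 6 EFFICIENT PORTFOLIOS AND EFFICIENT FRONTIER

DEFINITION 6.1. A solvent portfolio is *efficient* if no solvent portfolio has at least the same terminal mean and at most the same terminal variance, with one of the two inequalities strict.

THEOREM 6.1. *The function $J$ has a unique minimizer $z_0\in I$. The efficient portfolios are exactly the variance minimizing portfolios with $z\in I$ and $z\ge z_0$.*

*Let $\underline z<z<\bar z$, and let $(\lambda,Z)$ be a multiplier pair. The variance minimizing portfolio $\pi^*$ replicates the European put with strike $\lambda$ on the fictitious asset $Z/S_0$. It maximizes $p'\Lambda^Z$ over $p\in K$ a.e., and*

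$$\operatorname{Var}x^*(T)=\lambda z-\mu x_0-ED^Z(T)-z^2.\tag{6.1}$$

*It is efficient if and only if the pair can be chosen with $\lambda\ge z$.*

*Proof.* For $\chi\in\mathcal C$ we have $E[\rho\chi]=x_0$, and hence

$$(E\rho\,E\chi-x_0)^2\le\operatorname{Var}\rho\,\operatorname{Var}\chi.$$

A sequence minimizing the variance over $\mathcal C_+$ is therefore bounded in $L^2$. Any weak limit point lies in $\mathcal C_+$ and attains the minimum. By strict convexity, $z_0$ is unique and $J$ is strictly increasing to its right. This identifies the efficient portfolios.

The claims about $\pi^*$ follow from Theorem 4.1(2) and Proposition 2.2. Formula (6.1) follows from $E[(\chi^*)^2]=E[(\lambda-\zeta)\chi^*]=\lambda z-c(Z)$. Finally, $z\ge z_0$ if and only if $\partial J(z)$ contains a nonnegative number, so Lemma 5.1 gives the last assertion. $\square$

REMARK 6.1. For a cone, $D^Z=0$, and (6.1) has exactly the form found by BJPZ. One feature of their result is lost, however: $\mu$ need not be nonnegative on the efficient frontier. If $K$ is linear, $z_0$ is interior, and $J(z_0)>0$, then Theorem 5.1 gives $\mu(z_0)=-J(z_0)/x_0<0$. Positive state prices cannot describe this efficient portfolio, which is why kernels must be signed. $\square$

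Call a solvent portfolio *proportional* if $\pi=ux$ with $\int_0^Tu'\Sigma u\,dG<\infty$ a.s. By Proposition 2.1(2), this is equivalent to $x(T)>0$ a.s. In their concluding section, BJPZ conjecture that proportional strategies give the same optimal value. They also ask whether the optimum is proportional in some weaker sense. We answer both questions in the present model. Define the best available instantaneous Sharpe ratio by

$$\kappa:=\sup_{p\in K}\frac{(p'\Sigma\vartheta)^+}{(p'\Sigma p)^{1/2}},\qquad 0/0:=0.$$

PROPOSITION 6.1. *Let $\underline z<z<\bar z$.*

*(1) The infimum of the variance over proportional portfolios with mean $z$ is $J(z)$. It is attained if and only if $\chi^*>0$ a.s.*

*(2) Suppose that $z\ge z_0$, that $S_0(T)$ is bounded below by a positive constant, and that the same is true of $\int_t^T\kappa^2dG$ for each $t<T$. Then $x^*(t)>0$ for all $t<T$, a.s. Hence $\pi^*=ux^*$ on $[0,T)$, with $\int_0^tu'\Sigma u\,dG<\infty$ for every $t<T$.*

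*Proof.* (1) Since $z$ is interior, a mixture of the bank account, with small positive weight, and a suitable solvent portfolio has mean $z$. Its terminal wealth $\chi_1$ is strictly positive. The payoffs $(1-\varepsilon)\chi^*+\varepsilon\chi_1$ are strictly positive, have mean $z$, and tend to $\chi^*$ in $L^2$. The statement on attainment follows from the uniqueness of $\chi^*$.

(2) Choose a multiplier pair with $\lambda\ge z>0$, and a constant $b>0$ with $\lambda S_0(T)\ge b$. Fix $t_0<T$ and put $\Omega_0:=\{x^*(t_0)=0\}$. On $\Omega_0$ we have $Z(T)\ge b$ by (4.1). By the supermartingale property, $Z\ge b$ on $[t_0,T]\times\Omega_0$.

On that set $X^*=0$, so $\Sigma^{1/2}\pi^*=0$ a.e. The maximum condition in Theorem 6.1 then gives $p'\Lambda^Z\le0$ for all $p\in K$. By the Cauchy–Schwarz inequality, $(\beta^Z)'\Sigma\beta^Z\ge b^2\kappa^2$ there. So, on $\Omega_0$, the process $\langle Z^c\rangle$ increases over $[t_0,T]$ by at least some constant $v>0$.

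Let $N$ be the standard normal distribution function. For $y>0$, put $g(y,a):=2N(y/\sqrt a)-1$ if $a>0$, and $g(y,0):=1$. This function is smooth, is concave in $y$, and satisfies $g_a=\frac12g_{yy}$. On $\Omega_0$, consider

$$g\big(Z(t),\,v-\langle Z^c\rangle(t)+\langle Z^c\rangle(t_0)\big),\qquad t\ge t_0,$$

stopped when the second argument reaches zero. By Itô's formula, in which the jump terms are nonpositive by concavity, this is a bounded supermartingale. It starts strictly below $1$ and ends at $1$. Hence $P(\Omega_0)=0$. Since zero is absorbing, the claim follows. $\square$

## 7 A SPECIAL CASE IN WHICH THE KERNEL IS NOT A MARTINGALE

In the complete market of BJPZ, if the optimal put at an interior target is strictly positive, it also solves the problem in which bankruptcy is allowed. We now show that one additional Brownian motion is enough to invalidate this.

THEOREM 7.1. *Let the filtration be generated by independent Brownian motions $W^1,W^2$, and let $T=1$, $S_0\equiv1$, and $K=\mathbb R$. There are a predictable process $\theta$ with values in $\{0,1\}$, an initial wealth $x_0$, and an efficient interior target $z$ for the market $dR=\theta\,dt+dW^1$, such that:*

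*(1) $0<x^*(t)<1$ for all $t\in[0,1]$, a.s.;*

*(2) there is exactly one multiplier pair, and its kernel is not a martingale;*

*(3) some admissible portfolio has mean $z$ and variance strictly less than $J(z)$.*

*Proof.* We construct $\theta$, a wealth process $x$, and a kernel $Z$ together. The construction runs in cycles, and ends when a cycle brings the pair to the line $x+Z=1$.

*Step 1: auxiliary functions.* For $n\ge0$, let $t_n=1-2^{-n}$, let $s_n$ be the midpoint of $[t_n,t_{n+1}]$, and let $v_n=s_n-t_n$. Write $\ell(v)$ for a lognormal variable with mean $1$ and logarithmic variance $v$. For $y\ge0$ define

$$\begin{aligned}p_n(y)&:=E[\ell(v_n)(1-y\ell(v_n))^+],\\ g_n(y)&:=\max\{1-y,\ p_{n+1}(2y)\},\\ f_n(y)&:=E[\ell(v_n)\,g_n(y\ell(v_n))].\end{aligned}$$

Each of these functions is Lipschitz and decreases strictly from $1$ at $y=0$ to the limit $0$ at infinity. Since $g_n(y)\ge(1-y)^+$ and $y(1-y)^+\le1/4$, we have

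$$f_n\ge p_n,\qquad yp_n(y)\le\tfrac14,\qquad yg_n(y)\le\tfrac14,\qquad yf_n(y)\le\tfrac14.\tag{7.1}$$

*Step 2: the cycles.* Set $Z(0)=2$ and $x_0=f_0(2)$. Cycle $n$, if it is run, starts at $t_n$ with $x(t_n)=f_n(Z(t_n))$.

On $(t_n,s_n]$, put $\theta=1$, $dZ=-Z\,dW^1$, and $x(t)=\psi(t,Z(t))$, where

$$\psi(t,y):=E[\ell(s_n-t)\,g_n(y\ell(s_n-t))].$$

Since $\psi_t+y\psi_y+\frac12y^2\psi_{yy}=0$, we have $dx=\pi\,dR$ with $\pi=-Z\psi_y$. At time $s_n$, write $y=Z(s_n)$ and $a=x(s_n)=g_n(y)$. If $a=1-y$, the construction ends.

Otherwise $a=p_{n+1}(2y)>1-y$. Put $\bar y:=f_{n+1}^{-1}(a)$. By (7.1),

$$0<1-a<y,\qquad \bar y\ge2y.$$

On $(s_n,t_{n+1}]$, put $\theta=0$ and $\pi=0$. Let $dZ=(t_{n+1}-t)^{-1/2}dW^2$ until $Z$ leaves $(1-a,\bar y)$, and hold $Z$ constant for the rest of the cycle. The exit occurs before $t_{n+1}$ a.s., because the driving integral has infinite quadratic variation on $(s_n,t_{n+1})$.

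If $Z$ exits at $1-a$, the construction ends. If it exits at $\bar y$, then $x(t_{n+1})=f_{n+1}(Z(t_{n+1}))$, and cycle $n+1$ is run. The conditional probability of this second outcome is at most $y/\bar y\le1/2$. So a.s. only finitely many cycles are run. After the end, put $\theta=\pi=0$ and hold $Z$ constant.

*Step 3: verification.* As $\theta$ is bounded, (A1) holds with $dQ/dP=\mathcal E(-\int\theta\,dW^1)(1)$. On $[0,s_0]$ the market is of Black–Scholes type. One can therefore replicate $x_0\mathbf 1_O/Q(O)$ for each event $O\in\sigma(W^1(s_0))$ of positive probability. The means $x_0P(O)/Q(O)$ are arbitrarily small and arbitrarily large, so $I=(0,\infty)$.

By construction and (7.1),

$$0<x<1,\qquad Z>0,\qquad xZ\le\tfrac14,\qquad x(1)=1-Z(1).$$

For the bound on $xZ$, note that $xZ$ is a conditional expectation of $Z(s_n)g_n(Z(s_n))$ during the first half of a cycle. During the second half it is at most $\bar yf_{n+1}(\bar y)$.

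The process $Z$ is a positive continuous local martingale with $\Lambda^Z=Z\theta-Z\theta=0$, so it is a kernel. The portfolio $\pi$ is tame. By (2.5), $xZ$ is a bounded local martingale, so $E[x(1)Z(1)]=2x_0=c(Z)$.

Let $z:=Ex(1)<1$. By Theorem 4.1, $(1,Z)$ is a multiplier pair and $x=x^*$. The portfolio is efficient by Theorem 6.1, and (1) is proved. Since $x^*$ never vanishes, Theorem 5.1 shows that there is no other multiplier pair. As $EZ(1)<1<2=Z(0)$, we obtain (2).

Suppose that (3) fails. Then $x(1)$ has least norm among the elements of the affine space $\mathcal C$ that have mean $z$. Hence, for some constant $\tilde\lambda$, the variable $\xi:=\tilde\lambda-x(1)$ is orthogonal to $\mathcal C-x(1)$. By Lemma 3.1, the martingale $E_t\xi$ is a kernel with cost $E[\xi x(1)]$. By Theorem 4.1(3), it forms a multiplier pair with $\tilde\lambda$. This contradicts (2). $\square$

In this market the constraint $x(T)\ge0$ has no multiplier in $L^1$. By complementary slackness and (1), such a multiplier would vanish, and (3) rules that out. The effect of the constraint is carried by the loss of mass $Z(0)-EZ(T)$ of the kernel.

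## 8 CONCLUDING REMARKS

Under (A1) and (A2), the put representation of BJPZ at interior targets needs neither completeness, nor bounded coefficients, nor a hedgeable interest rate, nor unconstrained trading. Their uniqueness theorem survives whenever the constraint is linear. Three examples mark the limits of these statements: jumps can destroy the representation, a ban on short sales can destroy uniqueness, and the kernel can be a strict local martingale.

Some matters are not covered. At a feasible endpoint of $I$ we prove existence and uniqueness of the optimal portfolio, but not the existence of multipliers. We do not treat portfolio constraints that depend on current wealth, or the general wealth floors allowed by Heunis (2015) and Zhu and Heunis (2017). Finally, the kernel is characterized by a concave maximization problem rather than by a closed formula. The market price of risk in Section 7 depends on the path very irregularly, and it would be of interest to know whether the kernel can be chosen to be a martingale in smooth factor models.
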